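# Learning Finite State Transducers in Polynomial Time with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balle, Quattoni and Carreras proved that a spectral algorithm learns non-degenerate probabilistic Finite-State Transducers (FSTs) to $L_1$ error $\epsilon$. Their sample bound is $\epsilon^{-4}$ times a polynomial in the size of the model, the expected input length and several condition numbers. In the same setting, we give a polynomial-time algorithm that returns an FST and needs only $O((d+\log(1/\delta))/\epsilon^2)$ examples, plus a term of lower order in $1/\epsilon$. Here $d$ is the number of free parameters and $\delta$ the failure probability. The leading term contains no singular value, sequence length or additional logarithm, and we prove a matching lower bound. The coefficient of $d/\epsilon^2$ can be brought arbitrarily close to $1$, and to $2/\pi$ if the hypothesis need not be an FST. The constant $2/\pi$ is optimal for large alphabets. The algorithm corrects a spectral estimate by one Newton step with a clipped score.

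## 1 Introduction

A probabilistic Finite-State Transducer (FST) describes how an output string depends on an input string through a chain of hidden states. Its likelihood is not concave, so local search gives no general guarantee of finding a good model. Building on the algorithm of Hsu et al. [10] for Hidden Markov Models (HMMs), Balle et al. [5] gave an efficient spectral learner for FSTs that satisfy certain rank conditions. With $m$ states, $k$ input symbols and $l$ output symbols, it reaches $L_1$ error $\epsilon$ from

$$O\!\left(\frac{\lambda^2 ml}{\epsilon^4\mu\,\sigma_O^2\sigma_P^4}\log\frac k\delta\right) \tag{1}$$

examples. Here $\lambda$ is the expected input length, $\mu$ is the least probability of an input symbol, and $\sigma_O,\sigma_P$ are singular values.

Related guarantees, often stated for HMMs or partially observable decision processes, are of two kinds. Moment methods [18,10,2,3,8] run in polynomial time and can reach the rate $\epsilon^{-2}$, but their bounds multiply it by condition numbers and, for the law of a whole sequence, by a power of its length. Methods that search the entire model class [1,11,16] can dispense with some or all of the rank conditions. In particular, global maximum likelihood needs about $d/\epsilon^2$ examples up to logarithms, where $d\asymp km^2+lm$ counts the parameters; see [16], and [22] for consequences for parameter recovery. No polynomial-time implementation of these searches is known. Efficient learning of arbitrary HMMs is possible with conditional queries [15], which our learner does not have.

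The work closest to ours is that of Mattila et al. [17], who show that a moment estimate followed by one Newton step is asymptotically efficient for HMMs. They assume that the emission matrix is known and that all transition and emission probabilities are positive, and they give no finite-sample bound. The finite-sample analysis of Baum–Welch in [21] is local and also needs positive transitions.

We show that the optimal sample size is attainable in polynomial time. Our bound is never worse than (1), up to an absolute constant, and its leading term is $O((d+\log(1/\delta))/\epsilon^2)$. All parameters are unknown, and transition and emission probabilities may be zero or arbitrarily small. We know of no earlier result of this kind, even for HMMs, which are the case $k=1$.

The method draws on several existing ideas. The two-stage scheme is Le Cam's one-step estimator [20, §5.7]. The first stage diagonalizes a random slice of the trigram tensor, as in [18,10,2]. The second clips the score, as in bounded-influence estimation [9], in a norm found by a variant of the Cohen–Peng iteration [6] for Lewis weights [14]. What makes the combination work is that an FST has a second-order $L_1$ expansion that is uniform up to the boundary of the parameter space, even though its log-likelihood has none. Clipping lets us use this expansion at almost no cost in variance.

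Section 2 sets up the model. Section 3 describes the algorithm, Section 4 states and proves the upper and lower bounds, and Section 5 concludes.

## 2 Probabilistic Finite State Transducers

Let $\mathcal X=\{a_1,\dots,a_k\}$ and $\mathcal Y=\{b_1,\dots,b_l\}$ be the input and output alphabets, and let $m\ge2$. An FST is a tuple $\theta=(\alpha,O,(T_a)_{a\in\mathcal X})$, where $\alpha\in\mathbb R^m$, $O\in\mathbb R^{l\times m}$ and $T_a\in\mathbb R^{m\times m}$, and every column is a probability vector. For strings $x,y$ of length $t$,

$$\mathbb P_\theta(y|x)=\sum_{h_1,\dots,h_t}\alpha(h_1)O(y_1,h_1)\prod_{s=2}^tT_{x_{s-1}}(h_s,h_{s-1})\,O(y_s,h_s). \tag{2}$$

The set $\Theta$ of these tuples is a polytope of dimension

$$d=km(m-1)+m(l-1)+m-1 .$$

Differences of its points lie in the space of tuples whose columns sum to zero. We identify that space isometrically with $\mathbb R^d$ and take gradients in it. For such a tuple $v$, let $\|v\|_c$ be the largest $\ell_1$ norm of a column.

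For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are induced norms, $\|\cdot\|_F$ is the Frobenius norm and $\sigma_m$ is the $m$th singular value. We put $\|v\|_A=(v^\top Av)^{1/2}$. The letters $c,C$ denote positive absolute constants, and $C_\gamma$ denotes a quantity polynomial in $1/\gamma$. They may change from line to line. Finally, $L=\log(2/\delta)$ and $L_k=\log(2k/\delta)$.

The first lemma gives the expansion mentioned above.

**Lemma 1.** *Let $\theta,\theta'\in\Theta$, $v\in\mathbb R^d$ and $|x|=t\ge1$. Then*

$$\sum_y|\nabla\mathbb P_\theta(y|x)^\top v|\le2t\|v\|_c,\qquad \sum_y|\mathbb P_{\theta'}(y|x)-\mathbb P_\theta(y|x)|\le2t\|\theta'-\theta\|_c, \tag{3}$$

$$\sum_y\big|\mathbb P_{\theta'}(y|x)-\mathbb P_\theta(y|x)-\nabla\mathbb P_\theta(y|x)^\top(\theta'-\theta)\big|\le2t^2\|\theta'-\theta\|_c^2. \tag{4}$$

*Moreover, $\|\nabla\mathbb P_\theta(y|x)\|_2\le2tl\,\mathbb Q_\theta(y|x)$ for a distribution $\mathbb Q_\theta(\cdot|x)$ that can be sampled and evaluated in polynomial time.*

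*Proof.* A summand of (2) has $2t$ factors, one for each of $h_1,y_1,\dots,h_t,y_t$. Its derivative along $v$ has $2t$ terms, each with one factor replaced by an entry of $v$. Take absolute values and sum out the variables in reverse order. An unchanged factor contributes $1$, and a replaced one at most $\|v\|_c$. The second derivative has $2t(2t-1)$ terms, each contributing at most $\|v\|_c^2$. Taylor's formula on the convex set $\Theta$ gives (3) and (4).

Let $\mathbb Q_\theta$ run the FST with one of its $2t$ draws, chosen uniformly, replaced by a uniform draw. It is evaluated by $2t$ forward passes. The partial derivatives of (2) in all entries of $\theta$ are nonnegative, and their sum is at most $2t\max(l,m)\,\mathbb Q_\theta(y|x)$. The gradient is an orthogonal projection of this vector, and we assume $l\ge m$ throughout. □

Inputs are drawn from an unknown distribution $\mathbb D$ on $\mathcal X^*$. Put $p_a=\Pr[X_1=a]$, $\mu=\min_ap_a$ and $T=\sum_ap_aT_a$.

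**Assumptions.** As in [5]: (1) $l\ge m$; (2) $D_\alpha=\operatorname{diag}(\alpha)$ and $O$ have rank $m$; (3) $T$ has rank $m$; (4) $\mu>0$. We also make explicit a convention on which Equation (6) and Lemma 3 of [5] rely: inputs have length at least three, and $X_1,X_2$ are independent with the same law. The remaining input symbols are unrestricted.

## 3 A Two-Stage Learning Algorithm

The algorithm `TwoStageFST` receives $n$ examples, the number of states $m$, the confidence parameter $\delta$ and a slack parameter $\gamma$. It runs `Initialize` on the first $n_1=\lceil\gamma n\rceil$ examples and `Refine` on the other $n_2=n-n_1$. If a step is undefined, or the radius $\eta$ produced by `Initialize` lies outside $[\sqrt{dL/n_2},1]$, it returns an arbitrary FST.

### 3.1 Recovering approximate parameters

Put $W=OD_\alpha T^\top$ and $V=OT$, and let $e_i$ denote a standard basis vector. For $a\in\mathcal X$ and $u\in\mathbb R^l$, the model gives

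$$\begin{aligned}
\rho&=\mathrm E[e_{Y_1}]=O\alpha, & M_a&=\mathrm E[e_{Y_3}e_{Y_1}^\top\mid X_2=a]=OT_aW^\top,\\
P&=\mathrm E[e_{Y_2}e_{Y_1}^\top]=OW^\top, & \mathcal T(u)&=\mathrm E[u(Y_3)e_{Y_2}e_{Y_1}^\top]=O\operatorname{diag}(V^\top u)W^\top .
\end{aligned} \tag{5}$$

Here $\mathcal T$ is the tensor of trigram probabilities. Write $\sigma_O=\sigma_m(O)$, $\sigma_P=\sigma_m(P)$ and

$$K=\frac{m^2}{\sigma_O^2\sigma_P^4}+\frac l{\sigma_P^2}+\frac m{\mu\,\sigma_O^2\sigma_P^2}. \tag{6}$$

We have $\sigma_O\le1$ and $\mu\le1/k$. Also $\sigma_P\le1/m$, because $P$ has nuclear norm at most one. Therefore

$$d\le K\le\frac{3ml}{\mu\,\sigma_O^2\sigma_P^4}. \tag{7}$$

> **Algorithm `Initialize`**
>
> 1. Compute the empirical moments $\widehat\rho,\widehat P,\widehat M_a,\widehat{\mathcal T}$, and the least empirical frequency $\widehat\mu$ of a symbol in the second input position.
> 2. Let $U$ hold the top $m$ left singular vectors of $\widehat P$, and put $F=(U^\top\widehat P)^+$.
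> 3. Run an odd number $\Theta(L)$ of independent trials. Trial $i$ draws $u$ uniformly from $[-1,1]^l$ and computes an eigenvector matrix $S_i$ of $U^\top\widehat{\mathcal T}(u)F$, scaled so that $1^\top US_i=1^\top$. It fails if the spectrum is not real and simple or the scaling is impossible.
> 4. Let $\widehat S$ be the $S_i$ that minimizes the median over $j$ of $\min_\Pi\|S_j^{-1}S_i-\Pi\|_1$, where $\Pi$ ranges over permutation matrices. This distance is infinite if either trial failed.
> 5. Form $\widehat S^{-1}U^\top\widehat\rho$, $\;U\widehat S$ and $\widehat S^{-1}U^\top\widehat M_aF\widehat S$ as estimates of $\alpha$, $O$ and $T_a$. Replace each column by an $\ell_1$-nearest probability vector, and call the result $\theta_0$.
> 6. Obtain $\widehat K$ from (6) using $\widehat\mu$, $\sigma_m(\widehat P)$ and, for $\sigma_O$, the median of the $\sigma_m(S_i)$, with failed trials counted as zero. Return $\theta_0$ and $\eta=C_0(\widehat KL_k/n_1)^{1/2}$, where $C_0$ is a large absolute constant.

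The minimum over $\Pi$ is a bottleneck assignment problem, so it takes polynomial time.

### 3.2 Correcting the estimate

When discussing `Refine` we write its sample as $(x^1,y^1),\dots,(x^n,y^n)$. Let $\mathcal I=\{i:|x^i|\le1/\eta\}$, and let $z=(i,y)$ range over $i\in\mathcal I$ and $y\in\mathcal Y^{|x^i|}$. Set

$$q_0(z)=\tfrac1n\mathbb P_{\theta_0}(y|x^i),\qquad g(z)=\tfrac1n\nabla\mathbb P_{\theta_0}(y|x^i),\qquad R=\sqrt{d/\gamma},\qquad\nu=\frac{\gamma^2}{2n\eta^2}.$$

For a positive definite $d\times d$ matrix $A$ define, with $0/0=0$,

$$w_A(z)=\max\Big\{q_0(z),\frac{\|g(z)\|_{A^{-1}}}R\Big\},\qquad\phi_A(z)=\frac{g(z)}{w_A(z)},\qquad G(A)=\sum_z\frac{g(z)g(z)^\top}{w_A(z)} .$$

Thus $\phi_A$ is the score $g/q_0$, clipped so that $\|\phi_A\|_{A^{-1}}\le R$. It is defined even on strings to which $\theta_0$ gives probability zero. The matrix $G(A)$ plays the role of the Fisher information.

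> **Algorithm `Refine`**
>
> 1. Using only the inputs, find $A$ such that $A\succeq\nu I$ and $0\preceq A-G(A)\preceq2\nu I$.
> 2. Using only the inputs, find $\bar\phi$ such that $\|\bar\phi-\sum_zq_0(z)\phi_A(z)\|_{A^{-1}}\le1/n$.
> 3. Put $\widetilde v=A^{-1}\big(\frac1n\sum_{i\in\mathcal I}\phi_A(i,y^i)-\bar\phi\big)$.
> 4. Let $\widehat v$ be the $\|\cdot\|_A$-projection of $\widetilde v$ onto $\{v:\theta_0+v\in\Theta,\ \|v\|_c\le\eta\}$. Return the FST $\widehat{\mathbb P}=\mathbb P_{\theta_0+\widehat v}$.

Steps 1 and 2 involve exponentially long sums, and Lemma 4 implements them by simulation. Step 4 is a convex quadratic program. We also consider the *linearized hypothesis*

$$\widetilde{\mathbb P}(y|x)=\mathbb P_{\theta_0}(y|x)+\mathbf 1\{|x|\le1/\eta\}\,\nabla\mathbb P_{\theta_0}(y|x)^\top\widetilde v .$$

Like the hypothesis of [5], it can be evaluated efficiently but may take negative values.

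## 4 Theoretical Analysis

We first fix the learning model, then state the two theorems, and then prove them.

### 4.1 Learning Model

Examples are drawn independently, with $X\sim\mathbb D$ and $Y\sim\mathbb P(\cdot|X)$ for a target $\mathbb P=\mathbb P_\theta$. The loss is that of [5]:

$$d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})=\mathrm E_{X\sim\mathbb D}\sum_y|\mathbb P(y|X)-\widehat{\mathbb P}(y|X)| .$$

Put $\lambda=\mathrm E|X|$ and $\lambda_2=\mathrm E|X|^2$. As usual for spectral methods, running time counts operations on real numbers, and singular value and eigenvalue decompositions are treated as polynomial-time primitives.

### 4.2 Results

**Theorem 1.** *Let $0<\epsilon,\delta\le1/2$ and $0<\gamma\le1/4$, and let $\mathbb D$ and $\mathbb P$ satisfy the Assumptions. `TwoStageFST` runs in time polynomial in $k,l,1/\gamma,L$ and the total length of the sample. With probability at least $1-\delta$ it returns an $m$-state FST with $d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})\le\epsilon$, provided that either*

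$$n\ge C_\gamma\frac{K\lambda^2}{\epsilon^2}\log\frac{2k}\delta \tag{8}$$

*or*

$$n\ge(1+C\gamma)\frac d{\epsilon^2}+C_\gamma\frac{\log(2/\delta)}{\epsilon^2}+C_\gamma\frac{K\lambda_2\sqrt d}{\epsilon}\log\frac{2k}\delta. \tag{9}$$

*If $\epsilon\le1/(lL\sqrt d)$, then $\widetilde{\mathbb P}$ has the same guarantee under (9) with $1+C\gamma$ replaced by $2/\pi+C\gamma$.*

*If $\lambda<\infty$ but $\lambda_2=\infty$, both statements about (9) remain true with its last term replaced by a quantity that is $o(\epsilon^{-2})$ as $\epsilon\to0$ with everything else fixed.*

Take $\gamma=1/4$. By (7), condition (8) improves on (1) by a factor of order at least $\epsilon^{-2}$ for all values of the parameters, and the hypothesis is now a true FST. The main gain is (9). Once $\epsilon\le\sqrt d/(K\lambda_2L_k)$, it reads $n=O((d+L)/\epsilon^2)$. So conditioning, rare input symbols and long inputs affect only the accuracy at which this rate sets in.

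The next theorem applies to all learners, whatever their running time and the form of their hypotheses.

**Theorem 2.** *Let $l\ge m\ge2$.*

*(a) Let $\epsilon\le c$ and $\delta\le1/8$, and let $\mathbb D$ be uniform on $\mathcal X^3$. Suppose a learner has error at most $\epsilon$ with probability $1-\delta$ on every FST with $\sigma_O\ge3/4$ and $\sigma_P\ge m^{-3/2}/2$. Then $n\ge c(d+\log(1/\delta))/\epsilon^2$.*

*(b) Let $k\ge2$. There are a distribution $\mathbb D$ on strings of one fixed length and an FST $\theta$, satisfying the Assumptions, with the following property. For every neighborhood of $\theta$ and all sufficiently small $\epsilon$, a learner that has error at most $\epsilon$ with probability at least $1/2$ throughout the neighborhood needs $n>\frac2\pi(d-m^2)/\epsilon^2$.*

On the class in (a), $K$ is polynomial in $k$ and $l$. The two theorems therefore match up to a constant factor for all $\epsilon$ below an inverse polynomial. Since $m^2/d\le2/(k+l/m)$, part (b) shows that for $k\ge2$ the constant $2/\pi$ is sharp as $k+l/m\to\infty$. It is the same constant as for an unstructured distribution on $d+1$ points [12].

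### 4.3 Proofs

We begin with the first stage. Call the estimates *$\kappa$-accurate* if $\widehat\rho,\widehat P,\widehat{\mathcal T}$ have Frobenius error at most $\kappa$, every $\widehat M_a$ has Frobenius error at most $\kappa/\sqrt\mu$, and $\mu/2\le\widehat\mu\le2\mu$. The next lemma is standard [10,5].

**Lemma 2.** *If $n_1\ge CL_k/\mu$, then with probability at least $1-\delta/4$ the estimates are $\kappa$-accurate for $\kappa=C\sqrt{L_k/n_1}$.*

*Proof.* By Chernoff's bound, each symbol $a$ occurs in the second position between $n_1p_a/2$ and $2n_1p_a$ times. By McDiarmid's inequality, an empirical distribution of $r$ draws has Euclidean error at most $(1+\sqrt s)/\sqrt r$ with probability $1-e^{-s}$. Take a union bound. □

**Lemma 3.** *Suppose the estimates are $\kappa$-accurate and $\zeta:=\kappa\sqrt K\le c$. With probability at least $1-\delta/4$ over the trials, $cK\le\widehat K\le CK$ and, after relabeling the states of the target, $\|\theta_0-\theta\|_c\le C\zeta$.*

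*Proof.* *Change of basis.* Weyl's inequality gives $\sigma_P/2\le\sigma_m(\widehat P)\le2\sigma_P$ and $\|(I-UU^\top)P\|_2\le2\kappa$. In particular $U^\top\widehat PF=I$ and $\|F\|_2\le2/\sigma_P$.

The matrices $O$ and $P$ have the same range, and each $o$ in that range satisfies $\|(I-UU^\top)o\|_2\le2\kappa\|o\|_2/\sigma_P$. So $S=U^\top O$ has $\sigma_O/2\le\sigma_m(S)\le\sigma_O$, and

$$\|US-O\|_1\le\frac{2\kappa\sqrt l}{\sigma_P}\le2\zeta,\qquad\|S^{-1}U^\top\widehat\rho-\alpha\|_1\le\frac{2\kappa\sqrt m}{\sigma_O}\le2\zeta. \tag{10}$$

Write $\mathcal E(N)=S^{-1}U^\top NFS$. The columns of $S$ have Euclidean norm at most one, so those of $\mathcal E(N)$ have Euclidean norm at most $4\|N\|_F/(\sigma_O\sigma_P)$. We have $\mathcal E(\widehat P)=I$. Hence, for any $N=OQW^\top$ and any estimate $\widehat N$,

$$\mathcal E(\widehat N)=Q-Q\,\mathcal E(\widehat P-P)+\mathcal E(\widehat N-N). \tag{11}$$

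Taking $Q=T_a$ gives

$$\|\mathcal E(\widehat M_a)-T_a\|_1\le\frac{8\kappa\sqrt{m/\mu}}{\sigma_O\sigma_P}\le8\zeta. \tag{12}$$

*One trial.* Put $\tau=V^\top u\in[-1,1]^m$. Since $\mathrm E_u\|\widehat{\mathcal T}(u)-\mathcal T(u)\|_F^2\le\kappa^2/3$, this error is at most $2\kappa$ with probability at least $11/12$. In that case (11) gives

$$\mathcal E(\widehat{\mathcal T}(u))=\operatorname{diag}(\tau)+E,\qquad\|Ez\|_2\le\beta\|z\|_1\ \text{ for all }z,\qquad\beta=\frac{12\kappa}{\sigma_O\sigma_P}.$$

From $P=VD_\alpha O^\top$ we get $V^+=D_\alpha O^\top P^+$. Row $j$ of $V^+$ thus has norm at most $\alpha_j/\sigma_P$. Its inner product with $V(e_j-e_i)$ is $1$ for $i\ne j$, so $\|V(e_j-e_i)\|_2\ge\sigma_P/\alpha_j$.

Every hyperplane section of a unit cube has volume at most $\sqrt2$ [4]. It follows that $\Pr[|\tau_i-\tau_j|\le s]\le\sqrt2\,s\alpha_j/\sigma_P$. Define $\Gamma_j^2=\sum_{i\ne j}(\tau_i-\tau_j)^{-2}$ and $\Gamma^2=\sum_j\Gamma_j^2$. Then

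$$\Pr[s\Gamma\ge1]\le\sum_j\sum_{i\ne j}\mathrm E\min\Big\{1,\frac{s^2}{(\tau_i-\tau_j)^2}\Big\}\le\frac{2\sqrt2\,sm}{\sigma_P}.$$

Take $s=\sigma_P/(18m)$. With probability at least $3/4$, the bound on $E$ holds and $\beta\Gamma\le216\zeta<1/4$. Call such a trial *good*.

In a good trial, fix $j$ and consider the map $z\mapsto z'$ on $\{z:z_j=0,\ \|z\|_1\le1\}$ given by $z'_j=0$ and

$$z_i'=\frac{(E(e_j+z))_i}{\tau_j-\tau_i+(E(e_j+z))_j}\qquad(i\ne j).$$

We have $\|E(e_j+z)\|_2\le2\beta$ and $|\tau_i-\tau_j|>4\beta$. Cauchy–Schwarz therefore gives $\|z'\|_1\le4\beta\Gamma_j<1$, and Brouwer's theorem gives a fixed point $z$. The vector $e_j+z$ is then an eigenvector of $\operatorname{diag}(\tau)+E$, with a real eigenvalue within $2\beta$ of $\tau_j$. These $m$ eigenvalues are distinct.

So $U^\top\widehat{\mathcal T}(u)F$ has an eigenvector matrix $S(I+Z)$ with $\|Z\|_1,\|Z\|_F\le4\beta\Gamma$. By (10), the scaling in step 3 multiplies each column by $1+O(\zeta)$. Up to the order of its columns, a good trial thus returns $SJ$ with $\|J-I\|_1,\|J-I\|_2\le C\zeta$.

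*Selection.* With probability at least $1-\delta/4$, more than half of the trials are good. The median of the $\sigma_m(S_i)$ then lies in $[\sigma_O/4,2\sigma_O]$, which proves the claim on $\widehat K$.

Every good trial has median distance $O(\zeta)$ in step 4, so the selected trial does too. It is therefore within $O(\zeta)$ of some good trial. After relabeling, $\widehat S=SJ$ with $\|J-I\|_1=O(\zeta)$.

The estimates in step 5 equal $J^{-1}S^{-1}U^\top\widehat\rho$, $\;USJ$ and $J^{-1}\mathcal E(\widehat M_a)J$. By (10) and (12), their columns have $\ell_1$ error $O(\zeta)$. Projection onto the simplex at most doubles it. □

The next three lemmas concern `Refine`. They use no rank condition and hold for any distribution $\mathbb D$ on nonempty strings. We fix $\theta_0\in\Theta$ and $\sqrt{dL/n}\le\eta\le1$, and define

$$\Lambda=\mathrm E\min\{1,\eta^2|X|^2\},\qquad\text{so that}\qquad dL/n\le\Lambda. \tag{13}$$

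Let $\widehat\Lambda$ be the corresponding average over $x^1,\dots,x^n$. Note that $\gamma^2/(2n)\le\nu\le1/2$.

**Lemma 4.** *Steps 1 and 2 of `Refine` can be carried out in polynomial time, with failure probability at most $\delta/8$.*

*Proof.* If $\mathcal I$ is empty, take $A=\nu I$ and $\bar\phi=0$. Otherwise put $\Phi(A)=G(A)+\nu I$, and use the metric

$$\operatorname{dist}(A,A')=\min\{s\ge0:e^{-s}A'\preceq A\preceq e^sA'\}.$$

If $A\preceq e^sA'$ with $s\ge0$, then $w_A\ge e^{-s/2}w_{A'}$, and so $\Phi(A)\preceq e^{s/2}\Phi(A')$. Hence $\Phi$ contracts distances by a factor of two.

Let $\bar q(i,y)=\mathbb Q_{\theta_0}(y|x^i)/|\mathcal I|$ and $B=2l\max_i|x^i|$. By Lemma 1, $\|g\|_2\le B\bar q$. For $z\sim\bar q$, the positive semidefinite matrix $gg^\top/(w_A\bar q)$ can be computed by dynamic programming. It has mean $G(A)$ and norm at most $RB\|A\|_2^{1/2}$.

Start from $A_0=I$, and let $A_{j+1}$ be $\nu I$ plus an average of fresh copies of this matrix at $A=A_j$. With $\bar a=4R^2B^2$, induction shows that every $A_j$ and every $\Phi(A_j)$ lies between $\nu I$ and $\bar aI$.

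Put $\omega=\nu/(14\bar a)$. By Hoeffding's inequality, polynomially many copies per round ensure $\|A_{j+1}-\Phi(A_j)\|_2\le\omega\nu$ in all the rounds below, with probability $1-\delta/16$. Then $\operatorname{dist}(A_{j+1},\Phi(A_j))\le2\omega$, and the residuals $r_j=\operatorname{dist}(A_j,\Phi(A_j))$ satisfy

$$r_{j+1}\le2\omega+\tfrac12(r_j+2\omega),\qquad r_0\le\log(\bar a/\nu).$$

After $O(\log(\bar a/\nu))$ rounds, $r_j\le7\omega$. Consequently $\|A_j-G(A_j)-\nu I\|_2\le(e^{7\omega}-1)\bar a\le\nu$, as step 1 requires.

For step 2, $q_0$ is a known multiple, at most one, of a distribution we can sample, and $\|\phi_A\|_{A^{-1}}\le R$. Averaging polynomially many draws gives the required accuracy with probability $1-\delta/16$. □

The next lemma transfers error bounds from the observed inputs to $\mathbb D$. Define

$$f_v(x)=\mathbf 1\{|x|\le1/\eta\}\sum_y|\nabla\mathbb P_{\theta_0}(y|x)^\top v|,$$

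so that $\frac1n\sum_if_v(x^i)=\sum_z|g(z)^\top v|$.

**Lemma 5.** *With probability at least $1-\delta/8$, we have $\widehat\Lambda\le C\Lambda$ and, for every $v\in\mathbb R^d$,*

$$\mathrm Ef_v(X)\le\sum_z|g(z)^\top v|+C\sqrt{\frac{\Lambda dL}n}\;\frac{\|v\|_c}\eta. \tag{14}$$

*Proof.* The first claim follows from Bernstein's inequality and (13). For the second, by homogeneity it suffices to bound the deviation by $C\sqrt{\Lambda dL/n}$ on the ball $\|v\|_c\le\eta$.

Choose $2^{-j}\eta$-nets $\mathcal N_j$ of this ball with $|\mathcal N_j|\le(3\cdot2^j)^d$ and $\mathcal N_0=\{0\}$. Join each $v\in\mathcal N_j$ to a nearest $v'\in\mathcal N_{j-1}$. By (3),

$$|f_v(x)-f_{v'}(x)|\le2^{2-j}\min\{1,\eta|x|\}.$$

Apply Bernstein's inequality with a union bound over $\mathcal N_j$. Except with probability $2^{-j}\delta/16$, the empirical means of all these differences are within $C2^{-j}(\sqrt{\Lambda jdL/n}+jdL/n)$ of their expectations. Sum over $j\ge1$, and use (13) and continuity in $v$. □

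**Lemma 6.** *Suppose $\|\theta-\theta_0\|_c\le\eta$. With probability at least $1-\delta/2$,*

$$d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})\le(1+C\gamma)\sqrt{d/n}+C\sqrt{L/n}+C_\gamma\sqrt d\,\Lambda. \tag{15}$$

*If also $\Lambda dlL\le\gamma^4$, then $\widetilde{\mathbb P}$ satisfies the same bound with $1+C\gamma$ replaced by $\sqrt{2/\pi}+C\gamma$.*

*Proof.* Condition on the inputs and on $A$ and $\bar\phi$, and assume the conclusions of Lemmas 4 and 5. The outputs remain independent, with $y^i\sim\mathbb P(\cdot|x^i)$. Abbreviate $w=w_A$, $\phi=\phi_A$ and $G=G(A)$.

*Clipping adds little mass.* Wherever $w>q_0$, we have $R^2w=\|g\|_{A^{-1}}^2/w$. Thus

$$\sum_zw\le1+\frac{\operatorname{tr}(A^{-1}G)}{R^2}\le1+\gamma .$$

Since $G\preceq A$, Cauchy–Schwarz gives, for every $v$,

$$\sum_z|g^\top v|\le\Big(\sum_zw\Big)^{1/2}(v^\top Gv)^{1/2}\le\sqrt{1+\gamma}\,\|v\|_A. \tag{16}$$

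*Bias.* Let $v^*=\theta-\theta_0$ and $q(i,y)=\frac1n\mathbb P(y|x^i)$. By Lemma 1,

$$q=q_0+g^\top v^*+r,\qquad\sum_z|r|\le2\widehat\Lambda,\qquad\sum_z|q-q_0|\le2\widehat\Lambda^{1/2}.$$

Because $\sum_z\phi g^\top=G$, we can write $A^{1/2}(\widetilde v-v^*)=\xi+b$, where

$$\xi=A^{-1/2}\Big(\frac1n\sum_{i\in\mathcal I}\phi(i,y^i)-\sum_zq\phi\Big),\qquad b=A^{-1/2}\Big((G-A)v^*+\sum_zr\phi+\sum_zq_0\phi-\bar\phi\Big).$$

From $0\preceq A-G\preceq A$ we get $(A-G)A^{-1}(A-G)\preceq A-G\preceq2\nu I$. The tuple $v^*$ has at most $d$ columns, so $\|v^*\|_2\le\sqrt d\,\eta$. Therefore

$$\|b\|_2\le\sqrt{2\nu d}\,\eta+2R\widehat\Lambda+1/n\le\gamma\sqrt{d/n}+C_\gamma\sqrt d\,\Lambda. \tag{17}$$

*Noise.* The vector $\xi$ is a sum of independent centered vectors of norm at most $\beta=2R/n$. Let $\Sigma$ be its covariance. Using $q\le w+|q-q_0|$ and $\sum_zw\phi\phi^\top=G\preceq A$, we obtain

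$$n\Sigma\preceq A^{-1/2}\Big(\sum_zq\,\phi\phi^\top\Big)A^{-1/2}\preceq I+\Delta,$$

where $\Delta\succeq0$ and $\operatorname{tr}\Delta\le2R^2\widehat\Lambda^{1/2}\le C_\gamma d\sqrt\Lambda$. Together with (13), this gives

$$\sqrt{\operatorname{tr}\Sigma}\le\sqrt{d/n}+C_\gamma\Lambda,\qquad\sqrt{L\|\Sigma\|_2}\le\sqrt{L/n}+C_\gamma\sqrt d\,\Lambda. \tag{18}$$

We use Talagrand's inequality in the form of Klein and Rio [13, Theorem 1.1]. For such a sum and any seminorm $\psi\le\|\cdot\|_2$, it implies that with probability at least $1-e^{-s}$,

$$\psi(\xi)\le\mathrm E\psi(\xi)+\sqrt{2s\big(\|\Sigma\|_2+2\beta\,\mathrm E\psi(\xi)\big)}+3\beta s .$$

Take $s=\log(8/\delta)$ and use $2\sqrt{s\beta\,\mathrm E\psi}\le\gamma\,\mathrm E\psi+s\beta/\gamma$. By (13) and (18), with probability at least $1-\delta/8$,

$$\psi(\xi)\le(1+\gamma)\,\mathrm E\psi(\xi)+C\sqrt{L/n}+C_\gamma\sqrt d\,\Lambda. \tag{19}$$

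*The FST hypothesis.* Apply (19) with $\psi=\|\cdot\|_2$, for which $\mathrm E\psi(\xi)\le\sqrt{\operatorname{tr}\Sigma}$. With (17) and (18),

$$\|\widetilde v-v^*\|_A\le\epsilon_0:=(1+2\gamma)\sqrt{d/n}+C\sqrt{L/n}+C_\gamma\sqrt d\,\Lambda .$$

The convex set in step 4 contains $v^*$. Hence $\|\widehat v-v^*\|_A\le\epsilon_0$ and $\|\widehat v-v^*\|_c\le2\eta$.

For $|x|\le1/\eta$, expand both $\widehat{\mathbb P}$ and $\mathbb P$ around $\theta_0$ using (4). For longer inputs, bound the loss by $2$. Then (14), (16) and (13) give

$$d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})\le\mathrm Ef_{\widehat v-v^*}(X)+4\Lambda\le\sqrt{1+\gamma}\,\epsilon_0+C\Lambda,$$

which proves (15).

*The linearized hypothesis.* Put $g'=A^{-1/2}g$ and $\psi(\xi)=(1+\gamma)^{-1/2}\sum_z|g'^\top\xi|$. By (16), $\psi\le\|\cdot\|_2$.

The mean central limit theorem [7] states that a sum of independent centered variables $Z_i$ with total variance $\sigma^2>0$ is within Wasserstein distance $\sum_i\mathrm E|Z_i|^3/\sigma^2$ of $N(0,\sigma^2)$. Hence, for each $z$,

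$$\mathrm E|g'^\top\xi|\le\sqrt{2/\pi}\,\|g'\|_\Sigma+\beta\|g'\|_2 .$$

Since $\sum_zg'g'^\top/w\preceq I$, Cauchy–Schwarz gives $\sum_z\|g'\|_\Sigma\le\sqrt{(1+\gamma)\operatorname{tr}\Sigma}$ and $\sum_z\|g'\|_2\le\sqrt{(1+\gamma)d}$. So $\mathrm E\psi(\xi)\le\sqrt{2d/(\pi n)}+C_\gamma\Lambda$. By (17) and (19),

$$\sum_z|g^\top(\widetilde v-v^*)|\le\sqrt{1+\gamma}\,\big(\psi(\xi)+\|b\|_2\big)\le\big(\sqrt{2/\pi}+C\gamma\big)\sqrt{d/n}+C\sqrt{L/n}+C_\gamma\sqrt d\,\Lambda .$$

Next, $A\succeq\nu I$ implies $\|\widetilde v-v^*\|_c\le\sqrt{l/\nu}\,\epsilon_0$. At $v=\widetilde v-v^*$, the last term of (14) is therefore at most $C\sqrt{\Lambda dlL}\,\epsilon_0/\gamma\le C\gamma\epsilon_0$. Finally, (4) gives $d_{\mathbb D}(\mathbb P,\widetilde{\mathbb P})\le\mathrm Ef_{\widetilde v-v^*}(X)+2\Lambda$, and the second claim follows.

The proof used four events, each failing with probability at most $\delta/8$. □

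We can now combine the two stages.

*Proof (of Theorem 1).* The running time follows from Section 3 and Lemma 4. Each of the sample size conditions makes $n_1/(KL_k)$ larger than any prescribed absolute constant, and gives $n_2\ge n_1$ and $n_2\ge(1-2\gamma)n$.

By Lemmas 2 and 3 and the choice of $C_0$, with probability at least $1-\delta/2$ we have, after relabeling,

$$\|\theta-\theta_0\|_c\le\eta\le1,\qquad KL_k/n_1\le\eta^2\le CKL_k/n_1 .$$

Since $K\ge d$, also $\eta^2\ge dL/n_2$. Condition on the first stage.

The output satisfies $\|\theta_0+\widehat v-\theta\|_c\le2\eta$. By (3) its error is at most $4\lambda\eta$, which is at most $\epsilon$ under (8).

Under (9), apply Lemma 6 to the remaining $n_2$ examples, using $\Lambda\le\lambda_2\eta^2$. The three terms of (9) make the three terms of (15) at most $(1-2\gamma)\epsilon$, $\gamma\epsilon$ and $\gamma\epsilon$, respectively.

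Enlarging $C_\gamma$, we may also assume $\sqrt d\,\Lambda\le\gamma^4\epsilon$. If $\epsilon\le1/(lL\sqrt d)$, then $\Lambda dlL\le\gamma^4$, and the same calculation applies to $\widetilde{\mathbb P}$ with the constant $2/\pi$.

For the last statement, the ratio $\min\{1,\eta^2|X|^2\}/\eta$ is at most $|X|$ and tends to zero with $\eta$. If $\lambda<\infty$, dominated convergence gives $\Lambda=o(\eta)=o(n^{-1/2})$. The required bound on $\sqrt d\,\Lambda$ thus holds beyond a sample size that is $o(\epsilon^{-2})$. □

*Proof (of Theorem 2).* (a) We use two families, both with uniform $\alpha$.

- In the first, $O=\binom I0$ and $T_a=\frac34I+\frac14T_a'$ with $T'_a$ stochastic. There are $r=km$ free columns, each on $s=m$ points.
- In the second, used when $l\ge2m$, we take $T_a=I$ and $O=\binom{3I/4}{O'/4}$ with $O'$ stochastic. There are $r=m$ free columns, each on $s=l-m$ points.

In the first family $\sigma_O=1$ and $\|Tv\|_1\ge\|v\|_1/2$, so $\sigma_P\ge m^{-3/2}/2$. In the second, $\sigma_O\ge3/4$ and $\sigma_P\ge9/(16m)$. For at least one family, $N=r\lfloor s/2\rfloor$ is at least $cd$. Fix that family.

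Start with uniform free columns, and pair up the entries of each. Change each pair to $((1\pm h)/s,(1\mp h)/s)$ with its own choice of sign, where $h=33\epsilon\le1/2$. This gives an FST for every vector of $N$ signs.

Suppose two sign vectors differ in a fraction $f$ of their positions. Their free columns then have average $\ell_1$ distance at least $4fh/3$. The marginal of $(X_1,Y_1,Y_2)$ shows that $d_{\mathbb D}$ is at least $1/4$ of this average in the first family, and at least $3/16$ of it in the second. So $d_{\mathbb D}\ge fh/4$, which exceeds $2\epsilon$ when $f\ge1/4$.

An example involves at most three perturbed draws. By the chain rule and data processing, the Kullback–Leibler divergence between the laws of any two samples is at most $Cnh^2$.

We now use standard testing bounds [19, Ch. 2]. The Bretagnolle–Huber inequality, applied to two opposite sign vectors, gives $Cnh^2\ge\log(1/(4\delta))\ge\log2$. By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ sign vectors with pairwise $f\ge1/4$. Fano's inequality then gives $Cnh^2+\log2\ge(1-\delta)N/8$. Together these prove (a).

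(b) Restrict to the affine submodel $T_{a_k}=\alpha1^\top$, which has dimension $d'=d-m(m-1)$. Let $\theta$ have uniform $\alpha$, a positive $O$ of rank $m$, and $T_a=\frac12I+\frac1{2m}11^\top$ for $a\ne a_k$. Let an input consist of $r$ independent blocks $aa'a_k$, with $a,a'$ independent and uniform. The Assumptions hold near $\theta$.

The symbol $a_k$ resets the state, so an example consists of $r$ independent, identically distributed input-output blocks. Near $\theta$, the law of a block has fixed finite support and is smooth in the parameter.

Its Fisher information at $\theta$ is nonsingular. Otherwise there is a direction $v\ne0$ in the submodel such that the block laws at $\theta$ and $\theta+hv$ differ by $O(h^2)$. The exact moments of $\theta$ would then be $O(h^2)$-accurate for both targets. By Lemma 3, $\theta+hv$ would lie within $O(h^2)$ of a relabeling of $\theta$. This is impossible as $h\to0$, since every nontrivial relabeling changes $O$.

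Choose coordinates in which a whole example has identity Fisher information. Its score $\Psi_r$ is then $r^{-1/2}$ times a sum of $r$ independent copies of a fixed bounded, centered vector with identity covariance. The derivative of the joint law of $(X,Y)$ in a direction $v$ has $\ell_1$ norm $\psi_r(v)=\mathrm E|\Psi_r^\top v|$.

The local asymptotic minimax theorem [20, Theorem 8.11] applies to a differentiable function of the parameter in a smooth model with nonsingular information. It bounds the limiting local risk of every estimator sequence, for every bowl-shaped loss, from below by the risk in the Gaussian limit. Apply it to the joint law and the loss $\mathbf 1\{\|\cdot\|_1>u\}$, where $u^2=\frac2\pi(d-m^2)$. For every neighborhood $\mathcal U$ of $\theta$ and every sequence of learners,

$$\liminf_{n\to\infty}\ \sup_{\theta'\in\mathcal U}\Pr_{\theta'}\big[\sqrt n\,d_{\mathbb D}(\mathbb P_{\theta'},\widehat{\mathbb P})>u\big]\ge\Pr[\psi_r(Z)>u],\qquad Z\sim N(0,I_{d'}).$$

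By the central limit theorem and uniform integrability, $\psi_r(v)\to\sqrt{2/\pi}\,\|v\|_2$ as $r\to\infty$. The right-hand side thus tends to $\Pr[\|Z\|_2^2>d-m^2]$. This exceeds $1/2$, because $d-m^2\le d'-2$ and the median of $\chi^2_{d'}$ exceeds $d'-1$.

Fix $r$ so large that the right-hand side exceeds $1/2$. Then, for all large $n$, every learner has error above $u/\sqrt n$ with probability greater than $1/2$ on some target in $\mathcal U$. A learner may discard examples, so taking $n=\lfloor u^2/\epsilon^2\rfloor$ proves (b). □

## 5 Conclusions

Under the conditions used for spectral learning, FSTs can be learned in polynomial time from a sample whose leading term is the optimal $\Theta((d+\log(1/\delta))/\epsilon^2)$. The rank conditions serve only to find a starting point. By Lemma 6, any other efficient method that recovers the parameters at the rate $n^{-1/2}$, with a known error radius, can be corrected in the same way.

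Several questions remain open. We have not shown that the lower-order term of (9) is tight. For hypotheses that must be FSTs, our upper and lower constants for large alphabets differ by a factor of $\pi/2$. Finally, the analysis is purely theoretical: we have neither optimized the polynomial cost of the simulation in Lemma 4 nor tested the method on data.
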